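# Minimum Memory for Stochastic Resource Allocation Over Fading Multiple Access and Broadcast Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stochastic dual iterations allocate rate and power over a fading channel without knowing the fading distribution. We ask how many bits any randomized time-invariant scheduler must carry between blocks to meet its average power budgets and come within $\varepsilon$ of the optimal utility. We treat $J$ users with a weighted $\alpha$-fair utility and no minimum-rate constraints. The fading is independent across blocks, and its law is an unknown member of a nonparametric class defined by mean, tail and density bounds. As $\varepsilon\to0$, the answer is $(1+o(1))\frac{\max\{d,2\}}{2}\log_2(1/\varepsilon)$. For the multiple access channel, $d=J$ under weighted sum-rate and $d=2J-1$ when $\alpha>0$. For the broadcast channel, the values are $1$ and $J$. When $d\ge2$, a scheduler whose memory is set by a genie needs as many bits, to first order. The same memory suffices for stationary ergodic fading with a marginal in the class, if updates are slowed by a process-dependent factor.**

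***Index Terms*—Fading channels, resource allocation, finite memory, stochastic approximation, ergodic capacity.**

## I. Introduction

The ergodic capacity regions of fading multiple access and broadcast channels are attained by greedy allocations, which depend on the fading law only through a few Lagrange multipliers [2], [3]. Wang and Gao [1] use this structure to maximize utility when the law is unknown. Their scheme stores the multipliers and adjusts them by a stochastic gradient step in each block. Related schedulers, and limits on their convergence time, are studied in [5], [6].

One attraction of such a scheme is that it never stores a description of the channel. This raises the question of how little can be stored. For the multiple access channel, the scheme of [1] keeps $2J$ multipliers. With stepsize and resolution of order $\varepsilon$, these occupy about $2J\log_2(1/\varepsilon)$ bits.

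We determine the minimum to first order, for weighted $\alpha$-fair utilities without minimum rates and for the fading class of Section II. The coefficient of $\log_2(1/\varepsilon)$ is as follows.

| | Weighted sum-rate ($\alpha=0$) | Fair utility ($\alpha>0$) |
|---|---|---|
| Multiple access, $J\ge2$ | $J/2$ | $J-1/2$ |
| Broadcast, $J\ge2$ | $1$ | $J/2$ |
| Single user | $1$ | $1$ |

In particular, two users under weighted sum-rate need no more bits than one, to first order.

Inference with finite memory goes back to Hellman and Cover [7]; see [11] for a survey. A $K$-state machine can estimate a coin's bias with squared error of order $1/K$, and no better [8]–[10]. Memory bounds for mean estimation [12] and convex optimization [13] determine the number of bits up to constant factors. To our knowledge, the leading constant has not been determined for resource allocation, or for multidimensional stochastic root finding over a nonparametric class.

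The difficulty is that the multipliers are defined implicitly, by an equation involving the whole fading law. Testing a candidate solution appears to require holding it at full precision while running a long counter, which multiplies the two state counts. We arrange that long counters run only while coarse candidates are held. The construction draws on multilevel differences [14], [15], binning with side information [16], and recomputation in place of storage [17].

Section II sets up the problem. Section III gives the scheduler and the converse for multiple access, and Section IV transfers them to broadcast. Section V concludes, and the Appendix contains the remaining proofs.

## II. System Models

Let $h=(h_1,\dots,h_J)$ be the channel gains in a block, with unit noise power. On the multiple access channel, rates $r\ge0$ and powers $p\ge0$ are *feasible* if
$$\sum_{j\in S}r_j\le\log\Big(1+\sum_{j\in S}h_jp_j\Big)\quad\text{for all }S\subset\{1,\dots,J\}.$$

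The mean powers must satisfy $A\bar p\le P$, where $P>0$ lists $N$ budgets. For individual budgets, $N=J$ and $A$ is the identity. We also allow one common budget, with $N=1$ and $A=(1,\dots,1)$, which will cover the broadcast channel. User $j$ draws on budget $b(j)$.

The utility of the mean rates is
$$U(\bar r)=\sum_jw_ju(\bar r_j),\qquad u'(x)=x^{-\alpha},\quad w_j>0,\quad\alpha\ge0.$$
Let $U^*(F)$ be its maximum over the ergodic capacity region when $h$ has law $F$.

Unless stated otherwise, gains are i.i.d. across blocks. Fix $H\ge2$. The law $F$ is only known to lie in the class $\mathcal F$ defined by two conditions on each user $j$.

**(A1)** $\mathbb Eh_j\le H$ and $\Pr(h_j\ge1/H)\ge1/H$.

**(A2)** Given the other gains, $1/h_j$ has a conditional density, and the supremum of this density has mean at most $H$.

Users may be dependent. For large $H$, the class contains independent Rayleigh, Rician and Nakagami laws with parameters in any given compact set, and all mixtures of them.

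A *$K$-state scheduler* starts in a fixed state. In state $s$ it observes $h$, uses a feasible allocation $(r_s(h),p_s(h))$ of finite mean power, and moves to state $s'$ with probability $Q(s'|s,h)$. These rules do not depend on time or on $F$. As in [7]–[11], only the state counts as memory. Randomness and computation within a block are free.

If $\pi$ is the long-run average law of the state, then
$$\bar r=\sum_s\pi(s)\,\mathbb Er_s(h),\qquad\bar p=\sum_s\pi(s)\,\mathbb Ep_s(h).$$
The scheduler is *$\varepsilon$-optimal* if $A\bar p\le P$ and $U(\bar r)\ge U^*(F)-\varepsilon$ for every $F\in\mathcal F$. Let $K(\varepsilon)$ be the least number of states of such a scheduler. Define
$$d=\begin{cases}N,&\alpha=0,\\N+J-1,&\alpha>0,\end{cases}\qquad d_+=\max\{d,2\}.$$

*Notation:* $\|\cdot\|$ is the maximum norm, and logarithms are natural unless a base is shown. The positive constants $c,C$ may change from line to line. They depend only on $J,w,\alpha,P,H$.

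## III. Fading Multiple Access Channel

### A. Greedy Allocation and the Multiplier Equation

Take multipliers $\Lambda=(\mu,\lambda)>0$ and put $\nu_j=\lambda_{b(j)}/h_j$. User $j$ *wins* the level $t\in(0,1]$ if $\mu_jt-\nu_j$ is positive and exceeds $\mu_it-\nu_i$ for all $i\ne j$. With $\mathcal W_j$ the set of levels it wins, the greedy allocation is
$$r_j(\Lambda,h)=\int_{\mathcal W_j}\frac{dt}{t},\qquad p_j(\Lambda,h)=\frac1{h_j}\int_{\mathcal W_j}\frac{dt}{t^2}.\tag{1}$$

This is the allocation of Tse and Hanly [2], written with $t=1/(1+z)$. Almost surely it maximizes $\mu\cdot r-\lambda\cdot Ap$ over feasible pairs. Its rates are those of successive decoding in increasing order of $\mu$. Denote the maximum by $\varphi(\Lambda,h)\ge0$, and its mean by $\Phi(\Lambda)$.

The allocation is unchanged when $\Lambda$ is scaled, and
$$p_j\le\mu_j/\lambda_{b(j)},\qquad r_j\le\log(1+h_jp_j).\tag{2}$$
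By Lagrange duality [1], [2], there is a $\Lambda^*>0$ whose greedy allocation is optimal. It spends exactly $P$, and its mean rates $r^*$ satisfy $\mu^*=\nabla U(r^*)$.

*Lemma 1:* (a) On each compact box of positive multipliers, uniformly in $F\in\mathcal F$,
$$\mathbb E\|(r,p)(\Lambda,h)-(r,p)(\Lambda',h)\|\le C\|\Lambda-\Lambda'\|.$$
(b) Multiply the greedy powers $p_j$ by factors $\gamma_{b(j)}>0$ and keep the decoding order. The new rates $r'$ satisfy
$$\|r'-r\|\le2\max_b|\log\gamma_b|,\qquad\mu\cdot r'\ge\mu\cdot r+\sum_b\lambda_b(Ap)_b\log\gamma_b.$$

We now describe $\Lambda$ by a vector $\theta\in\mathbb R^d$. If $\alpha=0$, take $\mu=w$ and $\theta=\lambda$. If $\alpha>0$, take $\mu_J=1$ and $\theta=(\mu_1,\dots,\mu_{J-1},\lambda)$.

Define $G(\theta,h)\in\mathbb R^d$ from the greedy allocation at $\Lambda(\theta)$. Its first $N$ coordinates are $Ap-P$. When $\alpha>0$, the others are
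$$(\mu_j/w_j)^{1/\alpha}r_j-(1/w_J)^{1/\alpha}r_J,\qquad j<J.$$
The mean $\bar G(\theta)=\mathbb EG(\theta,h)$ vanishes at the point $\theta^*$ that represents $\Lambda^*$.

*Lemma 2:* Over $F\in\mathcal F$, the coordinates of $\Lambda^*$ are bounded above and away from zero. So are those of $r^*$ when $\alpha>0$. There are a compact box $\Theta\subset(0,\infty)^d$, with sides at least $1$ and every $\theta^*$ in its interior, and an integer $C_0\ge1$, such that for all $F\in\mathcal F$ and $\theta,\theta'\in\Theta$:

1. $\|\theta-\theta^*\|\le C_0\|\bar G(\theta)\|$;
2. $\mathbb E\|G(\theta,h)-G(\theta',h)\|\le C_0\|\theta-\theta'\|$;
3. $\Pr(\|G(\theta,h)\|>x)\le C_0e^{-x/C_0}$ for all $x\ge0$.

These lemmas are proved in Appendices A and B.

### B. Learning the Multipliers With Few States

The basic tool is a Poisson variant of Samaniego's counter [8]. Its size depends on the *mean* of the quantity being counted, and not on its range. This matters because (1) can jump when two weights coincide.

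*Lemma 3:* Let $0<\eta\le a\le L$ and $\ell\ge1$. Let $X(h)\in[0,L]$ satisfy $\mathbb EX\le a$. There is a subroutine with $O(\ell a^2/\eta^2)$ states, designed without knowledge of the law of $h$, that returns $Z\in\eta\mathbb Z\cap[0,3a]$ with
$$\Pr(|Z-\mathbb EX|>2\eta)\le Ce^{-\ell},\qquad|\mathbb EZ-\mathbb EX|\le Cae^{-\ell}.$$
Its expected running time is polynomial in $L/\eta$ and $e^\ell$.

The proof is in Appendix C. To *estimate* the mean of a vector $X$ with $\mathbb E\|X\|\le a$, we run this subroutine on the positive and negative parts of each coordinate in turn. The results are added, with their signs, to a register. If all $2d$ runs are accurate, the error is at most $4\eta$.

Fix a small accuracy $\delta$, and set
$$m=\left\lceil\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}\right\rceil,\qquad M=\lceil\delta^{-1/m}\rceil,\qquad\ell=6\log(1/\delta).$$
Let $\delta_k=M^{-k}$, $\Gamma_k=\Theta\cap\delta_k\mathbb Z^d$, and $\kappa=5C_0^2$.

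Inside the algorithm, each coordinate of $G$ is clipped to $[-L/2,L/2]$, where $L=C\ell$. By property 3, this changes $\bar G$ by at most $\delta^6$. Clipping preserves property 2. Choose $C_1\ge2\kappa C_0$ with $\mathbb E\|G(\theta,h)\|\le C_1$ on $\Theta$.

The algorithm consists of two procedures that call each other. LOCATE$(k)$ finds a point of $\Gamma_k$ near $\theta^*$. RESIDUAL$(k)$ finds such a point together with the value of $\bar G$ there.

**Algorithm 1** Recursive multiplier search

RESIDUAL$(k)$:

1. Clear an accumulator. Its $d$ entries are multiples of $\eta_k=\delta_{k+1}/(8m)$, stored modulo $4\kappa C_0\delta_k$.
2. For $j=1,\dots,k$:
   - Call LOCATE$(j)$ to obtain $y_j$.
   - If $j>1$, recover $y_{j-1}$ as the point of $\Gamma_{j-1}$ that has the stored tag and lies within $2\kappa\delta_{j-1}$ of $y_j$.
   - Estimate the mean of $G(y_j,h)-G(y_{j-1},h)$ with $a=C_1\delta_{j-1}$ and $\eta=\eta_k$, adding the result to the accumulator. For $j=1$, omit the second term.
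   - If $j<k$, replace the tag by $y_j/\delta_j$ modulo $4\kappa+1$, and erase $y_j$.
3. Return $y_k$ and the representative $v$ of the accumulator in $[-2\kappa C_0\delta_k,\,2\kappa C_0\delta_k)^d$.

LOCATE$(k)$:

1. Call RESIDUAL$(k-1)$ to obtain $(y,v)$.
2. Scan the points $z\in\Gamma_k$ within $2\kappa\delta_{k-1}$ of $y$. For each, estimate the mean of $G(z,h)-G(y,h)$ with $a=C_1\delta_{k-1}$ and $\eta=\delta_k/8$.
3. Return the first $z$ for which $\|v+\text{estimate}\|\le3C_0\delta_k$.

For $k=1$, LOCATE skips step 1, scans all of $\Gamma_1$, and omits $v$ and $G(y,h)$. If a scan accepts no point, it returns a fixed point of its grid. If a tag cannot be decoded, that difference is taken to be zero.

The differences in RESIDUAL sum to $\bar G(y_k)$, which is known in advance to be small. It is therefore enough to store their sum modulo a small number. A coarse difference needs a long counter but a short description of $y_j$, and a fine difference needs the reverse. The tags make the sum telescope even though each $y_j$ is recomputed from fresh samples.

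The following proposition is proved in Appendix D. It uses only $\bar G(\theta^*)=0$ and properties 1–3, so it applies to any stochastic root-finding problem with those properties.

*Proposition 1:* For small $\delta$, RESIDUAL$(m)$ is a time-invariant machine with at most
$$\delta^{-d_+}\exp\Big(C\sqrt{\log(1/\delta)\log\log(1/\delta)}\Big)$$
states. It halts in expected time at most $\delta^{-C}$, with output $(y,v)$ satisfying $y\in\Theta$ and $\|v\|\le C\delta$. There is an event $\mathcal E$ of probability at least $1-\delta^4$ on which $\|y-\theta^*\|\le C\delta$, and
$$\big\|\mathbb E[(v-\bar G(y))\mathbf 1_{\mathcal E}]\big\|\le\delta^2.\tag{3}$$

### C. Resource Allocation Without the Channel CDF

An error of order $\delta$ in the multipliers can misplace an amount of power of order $\delta$. We use $v$ to cancel this error in the mean.

The scheduler runs RESIDUAL$(m)$ and is silent until it halts. It then holds $(y,v)$ and transmits with the greedy powers at $\Lambda(y)$, multiplied by
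$$\gamma_b=1-v_b/P_b-C_2\delta^2,\qquad b=1,\dots,N.$$
The decoding order is unchanged. In every block, the scheduler returns to its initial state with probability $\rho=\delta^4/T$, where $T=\delta^{-C}$ bounds the expected halting time.

The stationary state is thus the state of the machine after an independent geometric time. With probability at least $1-2\delta^4$, the machine has halted by then and $\mathcal E$ holds. Mean rates and powers are bounded in every state, so the exceptional event contributes $O(\delta^4)$.

*Power.* In state $(y,v)$, the mean expenditure from budget $b$ is $q_b=\gamma_b(P_b+\bar G_b(y))$. On $\mathcal E$,
$$q_b=P_b+(\bar G_b(y)-v_b)-C_2P_b\delta^2+O(\delta^2).$$
The last constant does not depend on $C_2$ once $\delta\le1/C_2$. By (3), a large enough $C_2$ gives
$$P_b-C\delta^2\le(A\bar p)_b\le P_b-\delta^2.\tag{4}$$

*Utility.* Work on $\mathcal E$, and scale $\Lambda(y)$ to a vector $\Lambda$ within $C\delta$ of $\Lambda^*$. Let $\tilde r$ be the mean rates in state $(y,v)$. Lemma 1 gives
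$$\|\tilde r-r^*\|+\|q-P\|\le C\delta.$$
Since $\gamma_b-1-\log\gamma_b=O(\delta^2)$, Lemma 1(b) also gives
$$\mu\cdot\tilde r-\lambda\cdot q\ge\Phi(\Lambda)-C\delta^2\ge\mu\cdot r^*-\lambda\cdot P-C\delta^2.$$
Replacing $\Lambda$ by $\Lambda^*$ in this inequality costs a product of two $O(\delta)$ terms. Hence
$$\mu^*\cdot(\tilde r-r^*)\ge\lambda^*\cdot(q-P)-C\delta^2.$$

Average over the state and use (4). This yields $\mu^*\cdot(\bar r-r^*)\ge-C\delta^2$ and $\|\bar r-r^*\|\le C\delta$. The Hessian of $U$ is bounded near $r^*$ by Lemma 2, so $U(\bar r)\ge U^*(F)-C\delta^2$.

Taking $\delta=c\sqrt\varepsilon$ produces an $\varepsilon$-optimal scheduler whose utility loss is at most $\varepsilon/2$.

### D. Converse

Let $F_0$ be the law of independent unit-mean exponential gains, that is, Rayleigh fading. Write $\mathbb E_0$ for its expectation. Appendix E constructs a family of perturbations of $F_0$.

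*Lemma 4:* There are a closed ball $V\subset\Theta$, a bounded function $\psi(h)\in\mathbb R^d$ with $\mathbb E_0\psi=0$, and a Lipschitz map $\zeta:V\to\mathbb R^d$, with the following properties.

- For $\theta\in V$, the law $dF_\theta=(1+\zeta(\theta)\cdot\psi)\,dF_0$ belongs to $\mathcal F$, satisfies $F_\theta\ge F_0/2$, and has $\theta^*=\theta$.
- The function $\theta\mapsto\mathbb E_0\varphi(\Lambda(\theta),h)$ is strongly convex on $V$.

Consider any $\varepsilon$-optimal scheduler. For each state $s$, define
$$\Delta_s(\theta)=\mathbb E_0\big[\varphi(\Lambda(\theta),h)-\mu\cdot r_s(h)+\lambda\cdot Ap_s(h)\big],$$
where $(\mu,\lambda)=\Lambda(\theta)$. The integrand is nonnegative. Also, $\Delta_s$ is strongly convex on $V$ with a modulus independent of $s$. If $\hat\theta(s)$ minimizes it over $V$, then $\Delta_s(\theta)\ge c\|\theta-\hat\theta(s)\|^2$.

Run the scheduler under $F_\theta$. Concavity of $U$, the power constraint, and $F_\theta\ge F_0/2$ give
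$$\begin{aligned}\varepsilon&\ge\mu^*\cdot(r^*-\bar r)-\lambda^*\cdot(P-A\bar p)\\&\ge c\sum_s\pi(s)\Delta_s(\theta)\\&\ge c\sum_s\pi(s)\|\theta-\hat\theta(s)\|^2.\end{aligned}\tag{5}$$
Thus $K$ balls of radius $C\sqrt\varepsilon$ cover $V$, and $K\ge c\varepsilon^{-d/2}$.

For $d=1$ we use the theorem of Leighton and Rivest [9], in the form stated in [10]: every randomized time-invariant $K$-state estimator of a Bernoulli parameter has long-run mean squared error at least $c/K$ for some parameter value.

The map $\zeta$ is continuous, and it is injective because $F_\theta$ determines $\theta$. So $\zeta(V)$ is a nondegenerate interval, and the laws $F_\theta$ are exactly the mixtures of two endpoint laws. A coin can drive the scheduler by selecting the endpoint law from which $h$ is drawn. By (5), an affine function of $\zeta(\hat\theta(s))$ estimates the coin's bias with mean squared error at most $C\varepsilon$. Therefore $K\ge c/\varepsilon$.

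Together with Section III-C, this proves the main result.

*Theorem 1:* For i.i.d. fading with law in $\mathcal F$, a weighted $\alpha$-fair utility, and all sufficiently small $\varepsilon$,
$$c\,\varepsilon^{-d_+/2}\le K(\varepsilon)\le\varepsilon^{-d_+/2}\exp\Big(C\sqrt{\log(1/\varepsilon)\log\log(1/\varepsilon)}\Big).$$
With individual budgets, $d=J$ for $\alpha=0$ and $d=2J-1$ for $\alpha>0$.

### E. Discussions

*1) Learning Versus Being Told:* Inequality (5) does not use how $\pi$ arises. The bound $K\ge c\varepsilon^{-d/2}$ therefore holds even if a genie who knows $F$ chooses the distribution of the state. For $d\ge2$, learning adds nothing to the leading term of the memory.

*2) Fading With Memory:* The channel model of [1] is stationary and ergodic. Our state count extends to that model.

*Corollary 1:* Let the scheduler of Section III-C perform its state transition with probability $\beta$ in each block, and otherwise keep its state. Let the fading be stationary and ergodic with marginal $F\in\mathcal F$. For all sufficiently small $\beta>0$, depending on the process and on $\varepsilon$, the scheduler meets the budgets and attains utility at least $U^*(F)-\varepsilon$.

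The proof is in Appendix F.

*3) Time:* Under i.i.d. fading, the scheduler forgets its initial state at rate $\rho$, which is polynomial in $\varepsilon$. We have not optimized the degree.

## IV. Fading Broadcast Channel

In the broadcast channel, user $j$ receives $\sqrt{h_j}X+Z_j$ with unit noise power, and the transmitter has one average power budget.

For each fixed $h$, the capacity region at total power $p$ is the union of the multiple access regions over all powers summing to $p$ [4]. Thus every broadcast scheduler corresponds to a common-budget multiple access scheduler with the same states, rates and total power, and conversely. Section III with $N=1$ gives the following.

*Theorem 2:* For the broadcast channel, under the fading and utility assumptions of Theorem 1, the bounds of that theorem hold with $d=1$ for $\alpha=0$ and $d=J$ for $\alpha>0$. Corollary 1 also holds.

## V. Conclusion

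For weighted $\alpha$-fair utilities and i.i.d. fading in $\mathcal F$, an $\varepsilon$-optimal scheduler needs $(1+o(1))\frac{d_+}{2}\log_2(1/\varepsilon)$ bits, and this many suffice. We have not treated binding minimum-rate constraints or other utilities. The subpolynomial factor in the number of states also remains undetermined.

## Appendix

### A. Proof of Lemma 1

(a) Regard the users' prices as separate variables. It suffices to change one user's pair $(\mu_i,\lambda_i)$ by at most $\Delta$.

Fix $t$ and the other gains. Let $Y\ge0$ be the maximum of zero and the other users' lines at $t$. The winner of $t$ can change only if the indicator of
$$1/h_i<(\mu_it-Y)^+/\lambda_i$$
changes. This threshold moves by at most $C\Delta t$. By (A2), the winner changes with probability at most $C\Delta t$.

On $\mathcal W_j$ we have $1/(th_j)\le\mu_j/\lambda_{b(j)}\le C$. Both integrands in (1) are therefore at most $C/t$. Integrating over $t$ proves (a).

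(b) Each successive-decoding rate is a difference of two terms of the form $\log(1+\sum h_ip_i)$. Scaling changes each term by at most $\max_b|\log\gamma_b|$.

Order the users so that $0=\mu_0<\mu_1\le\dots\le\mu_J$. The weighted sum-rate is
$$f(p)=\sum_k(\mu_k-\mu_{k-1})\log\Big(1+\sum_{i\ge k}h_ip_i\Big).$$
Since the greedy powers maximize $f(p)-\lambda\cdot Ap$,
$$\partial_jf\le\lambda_{b(j)},\qquad p_j\partial_jf=\lambda_{b(j)}p_j.\tag{6}$$
The function $f$ is convex in the logarithms of the nonzero powers. Its tangent inequality in those variables, with (6), proves (b). ∎

### B. Proof of Lemma 2

*Bounds on the optimum.* We have $r_j\le\log(1+h_j)+\log(1+p_j)$, so $r^*\le C$ by Jensen's inequality. By (A1), time sharing at constant power gives every user a mean rate of at least some fixed $r_0>0$.

For $\alpha>0$, optimality implies
$$\sum_jw_j(r_j^*)^{-\alpha}(r_0-r_j^*)\le0.$$
Each term is at least $-C$, hence each is at most $C$, and so $r_j^*\ge c$. Thus $c\le\mu^*\le C$, which is also trivially true for $\alpha=0$.

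Since $\varphi\ge0$, we get $\lambda^*\cdot P\le\mu^*\cdot r^*\le C$. By (6), almost surely
$$\lambda^*_{b(j)}\ge\frac{\mu_j^*h_j}{1+\sum_ih_ip_i}.$$
By (A1) and Markov's inequality, there is positive probability that $h_j\ge1/H$ and all $h_i,p_i\le C$. Hence $\lambda^*\ge c$, and $\Theta$ can be chosen as stated.

Properties 2 and 3 now follow from Lemma 1(a), (2) and (A1).

*Property 1.* Since $\Theta$ is bounded, we may assume that $g=\|\bar G(\theta)\|$ is below a small constant. Let $\bar r$ and $P+e$ be the mean rates and expenditures of the greedy allocation at $\theta$. Then $\|e\|\le g$.

For $\alpha=0$, put $\Lambda=\Lambda(\theta)$. For $\alpha>0$, the inequality $\Phi\ge0$ gives $\max_j\bar r_j\ge c$. The rate coordinates of $\bar G$ then give $c\le\bar r_J\le C$. Scale $\Lambda(\theta)$ to $\Lambda$ with $\mu_J=w_J\bar r_J^{-\alpha}$. In both cases $\Lambda$ lies in a fixed compact box of positive vectors.

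Write $\Delta\mu=\mu-\mu^*$, $\Delta\lambda=\lambda-\lambda^*$, and $\Delta\Lambda=\Lambda-\Lambda^*$. Compare the greedy allocation at $\Lambda$ with the optimal allocation rescaled by $\gamma_b=\lambda_b^*/\lambda_b$. Lemma 1(b) gives
$$\mu\cdot(\bar r-r^*)-\lambda\cdot e\ge\sum_b\lambda_b^*P_b\Big(\frac{\lambda_b}{\lambda_b^*}-1-\log\frac{\lambda_b}{\lambda_b^*}\Big)-C\|\Delta\mu\|\|\Delta\lambda\|.$$
The left side is also nonnegative, by comparison with the unscaled optimal allocation. Optimality at $\Lambda^*$ gives $\lambda^*\cdot e-\mu^*\cdot(\bar r-r^*)\ge0$. Adding,
$$\Delta\mu\cdot(\bar r-r^*)-\Delta\lambda\cdot e\ge\max\big\{0,\;c\|\Delta\lambda\|^2-C\|\Delta\mu\|\|\Delta\lambda\|\big\}.\tag{7}$$

For $\alpha=0$ we have $\Delta\mu=0$, and (7) gives $\|\Delta\lambda\|\le Cg$.

For $\alpha>0$, let $x_j(\mu)=(w_j/\mu_j)^{1/\alpha}$. Then $r^*=x(\mu^*)$, and our scaling gives $\|\bar r-x(\mu)\|\le Cg$. The left side of (7) is therefore at most $Cg\|\Delta\Lambda\|-c\|\Delta\mu\|^2$. The two lower bounds in (7) give, in turn,
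$$\|\Delta\mu\|^2\le Cg\|\Delta\Lambda\|,\qquad\|\Delta\lambda\|^2\le C\|\Delta\mu\|^2+Cg\|\Delta\Lambda\|.$$
Hence $\|\Delta\Lambda\|\le Cg$, and so $\|\theta-\theta^*\|\le Cg$. ∎

### C. Proof of Lemma 3

Put $n=\lceil3\ell a^2/\eta^2\rceil$ and $\tau=ae^{-\ell}/(8n^2L)$. Keep a counter $i\in\{0,\dots,2n\}$, initially zero.

At each step, stop with probability $\tau$. Otherwise draw $u$ uniformly from $[0,1]$. Increase $i$ if $u<X(h)/(4L)$ and $i<2n$. Decrease it if $u>1-ia/(4nL)$. On stopping, return $ai/n$, rounded randomly and without bias to an adjacent multiple of $\eta$.

By detailed balance, the stationary law is Poisson with mean $\omega=n\mathbb EX/a\le n$, conditioned to be at most $2n$. Two copies driven by the same inputs stay ordered, and their mean distance contracts by the factor $1-a/(4nL)$ per step. The stopped counter is therefore within total variation distance
$$\tau\sum_{k\ge0}2n\Big(1-\frac a{4nL}\Big)^k=e^{-\ell}$$
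of the stationary law.

By Bernstein's inequality, a Poisson variable of mean $\omega$ deviates from its mean by $n\eta/a$ or more with probability at most
$$2\exp\big(-3n\eta^2/(8a^2)\big)\le2e^{-\ell}.$$
This event includes all values of at least $2n$, and the tail bound follows.

The stationary mean is $\omega(1-\pi_{2n})$, where the stationary mass $\pi_{2n}$ at $2n$ is at most $Ce^{-\ell}$. This gives the bias bound. The mean running time is $1/\tau$. ∎

### D. Proof of Proposition 1

Note that $\delta_m\le\delta$, $M^m\le2^m/\delta$, and $\delta_{m+1}=\delta^{1+o(1)}$. In particular, $\delta^6\le\delta_{m+1}/4$.

*Number of runs.* If RESIDUAL$(k)$ makes at most $n_k$ counter runs, then $n_{k+1}\le2n_k+CM^d$. Thus $n_m\le C2^mM^d\le1/\delta$. With Lemma 3, this bounds the expected running time.

Every run satisfies the hypothesis of Lemma 3, by property 2 and the choice of $C_1$. Let $\mathcal E$ be the event that every run is accurate to $2\eta$. Then $\Pr(\mathcal E^c)\le C\delta^5\le\delta^4$.

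*Correctness.* We show by induction that, on $\mathcal E$:

- LOCATE$(k)$ returns a point within $\kappa\delta_k$ of $\theta^*$.
- RESIDUAL$(k)$ returns such a point $y$, with $\|v-\bar G(y)\|\le\delta_{k+1}$.

In LOCATE$(k)$, the tested vector is within $2\delta_k$ of $\bar G(z)$, including the clipping error. Some scanned point is within $\delta_k$ of $\theta^*$. It has $\|\bar G(z)\|\le C_0\delta_k$, so it passes the test. Any passing point has $\|\bar G(z)\|\le5C_0\delta_k$. By property 1, it is within $\kappa\delta_k$ of $\theta^*$.

In RESIDUAL$(k)$, we have $\|y_j-y_{j-1}\|\le2\kappa\delta_{j-1}$. Distinct points of $\Gamma_{j-1}$ with equal tags are at least $(4\kappa+1)\delta_{j-1}$ apart. Hence $y_{j-1}$ is recovered exactly, and the means telescope.

The unreduced sum of the estimates is within $4k\eta_k+\delta^6\le\delta_{k+1}$ of $\bar G(y_k)$. Its norm is therefore less than $2\kappa C_0\delta_k$, so the returned representative equals that sum.

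*Bias.* The outermost call makes at most $2dm$ counter runs of its own. Each has error bounded by $C$, with conditional mean $O(\delta^6)$. On $\mathcal E$, the vector $v-\bar G(y)$ is the signed sum of these errors plus the clipping error. The left side of (3) is thus at most $Cm(\delta^6+\delta^4)\le\delta^2$. The bound $\|v\|\le C\delta$ always holds by construction.

*Number of states.* A state lists the registers of all active calls. Bookkeeping between counter steps is part of the transition rule. There are three kinds of activity.

1. While RESIDUAL$(k)$ waits for LOCATE$(j)$, it holds only $j$, the accumulator and a tag. These take at most $R_1=Cm^{d+1}M^d$ values.

2. While it estimates difference $j$, it also holds $y_j$, which takes $CM^{jd}$ values, and a counter with $C\ell m^2M^{2(k-j+2)}$ states. The point $y_{j-1}$ is determined by $y_j$ and the tag. The key inequality is
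$$jd+2(k-j)\le kd_+.$$
It shows that these phases use at most $R_2M^{kd_+}$ states, where $R_2=C\ell m^{d+3}M^{3d+4}$.

3. LOCATE$(k+1)$ holds nothing while it waits for RESIDUAL$(k)$. During its scan it holds $y$, $v$, $z-y$, an estimate and a counter. These take at most
$$CM^{kd}\cdot(mM)^d\cdot M^d\cdot M^d\cdot\ell M^2\le R_2M^{kd_+}$$
values.

Let $S_k$ be the largest state count among LOCATE$(1),\dots,$ LOCATE$(k)$. After enlarging the constant in $R_2$,
$$S_1\le R_2,\qquad S_{k+1}\le R_1S_k+R_2M^{kd_+}.$$
The last expression with $k=m$ also bounds the state count of RESIDUAL$(m)$. Solving the recursion, that count is at most
$$(m+1)R_2\,(Cm^{d+1})^m\,M^{md_+}.$$
Its logarithm is $d_+\log(1/\delta)+O(m\log m+\log M+\log\ell)$. The choice of $m$ gives the stated bound. ∎

### E. Proof of Lemma 4

*Perturbations.* Let $\theta_0$ be the optimum under $F_0$, and consider its greedy allocation. On an open set of gains, all users are silent. For each $j$ there is an open set on which only $j$ is active, with
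$$r_j=\log(h_j\mu_j/\lambda_{b(j)}),\qquad p_j=\mu_j/\lambda_{b(j)}-1/h_j.$$
It follows that the functions $1$, $r_j$ and $(Ap)_b$ are linearly independent under $F_0$. Hence $G(\theta_0,h)$ has nonsingular covariance.

Let $\psi$ be $G(\theta_0,\cdot)$, clipped at a sufficiently high level and then centered. The matrix
$$\Sigma(\theta)=\mathbb E_0[G(\theta,h)\psi(h)^T]$$
is invertible at $\theta_0$, and it is Lipschitz by property 2. Near $\theta_0$, set
$$\zeta(\theta)=-\Sigma(\theta)^{-1}\mathbb E_0G(\theta,h).$$
This map is Lipschitz and vanishes at $\theta_0$.

The law $F_0$ satisfies (A1) and (A2) strictly for $H=2$. Indeed $\mathbb E_0h_j=1$, $e^{-1/2}>1/2$, and the density of $1/h_j$ is at most $4/e^2$. Thus $F_\theta\in\mathcal F$ and $F_\theta\ge F_0/2$ for $\theta$ near $\theta_0$. By construction $\bar G(\theta)=0$ under $F_\theta$, so $\theta^*=\theta$ by property 1.

*Strong convexity.* Choose $\theta_1$ near $\theta_0$, with distinct weights $\mu_j$ if $\alpha>0$. Put
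$$\chi(x,\nu)=x\log(x/\nu)-x+\nu.$$
Its Hessian form in direction $(\dot x,\dot\nu)$ is $x(\dot x/x-\dot\nu/\nu)^2$.

Where only user $j$ is active, $\varphi=\chi(\mu_j,\nu_j)$. Where exactly $i$ and $j$ are active, with $\mu_i<\mu_j$,
$$\varphi=\chi(\mu_i,\nu_i)+\chi(\mu_j-\mu_i,\nu_j-\nu_i).$$
The second pattern occurs on an open set of gains, where $\nu_i/\mu_i<(\nu_j-\nu_i)/(\mu_j-\mu_i)<1$ and all other gains are small.

Choose one interior gain vector for each single user and, if $\alpha>0$, one for each pair. Suppose a direction in $\theta$ annihilates all the corresponding Hessians at $\theta_1$. The single-user terms force
$$\dot\mu_j/\mu_j=\dot\lambda_{b(j)}/\lambda_{b(j)}=:e_j.$$
If $\alpha=0$, then $\dot\mu=0$, so the direction is zero. If $\alpha>0$, the pair terms force
$$(e_j-e_i)\Big(\frac{\mu_j}{\mu_j-\mu_i}-\frac{\nu_j}{\nu_j-\nu_i}\Big)=0.$$
The second factor is nonzero, so all the $e_j$ agree. They vanish because $\mu_J=1$ is fixed.

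The sum of these Hessians is therefore positive definite. By continuity, integrating over small neighborhoods of the chosen gains gives a strongly convex function on a small ball $V$ around $\theta_1$. The rest of the integral is convex, since $\varphi$ is a maximum of affine functions of $\theta$. ∎

### F. Proof of Corollary 1

Extend the fading process to all integer times. Looking back from time zero, updates occur at times $-T_1>-T_2>\cdots$, with independent geometric gaps of parameter $\beta$. The number of updates since the last reset is geometric with parameter $\rho$. It is independent of the gaps and of the fading.

Each long-run mean rate or power is consequently a geometrically weighted sum, over $k$, of finitely many terms
$$\mathbb E\big[f_0(h[0])\,f_1(h[-T_1])\cdots f_k(h[-T_k])\big],$$
one for each state path of length $k$. Here $f_0$ is a rate or power, and is square integrable by (2) and (A1). The other factors are transition probabilities. For each $k$, the sum of these terms is bounded uniformly in $k$ and $\beta$.

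Let $B$ be the backward shift on $L^2$, and let $B_\beta=\sum_{n\ge1}\beta(1-\beta)^{n-1}B^n$. The term above equals
$$\big\langle f_0,\;B_\beta(f_1B_\beta(f_2\cdots B_\beta f_k))\big\rangle.$$
By the mean ergodic theorem, the contractions $B_\beta$ converge strongly to the expectation operator as $\beta\to0$. The term thus tends to $\prod_i\mathbb Ef_i$, which is its value under i.i.d. fading.

By dominated convergence, $(\bar r,\bar p)$ tends to its i.i.d. value. The power slack in (4) and the utility slack $\varepsilon/2$ complete the proof. ∎
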